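\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Can a Smaller Exponent Hurt? Recovery of Individual Signals via $\ell_q$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $\ell_q$ minimization recovers all $k$-sparse signals, then so does $\ell_p$ minimization for $0<p<q\le1$. This paper asks whether the same holds for one given signal, and what the set of exponents recovering that signal can look like. Using a new inequality that compares two exponents, we prove that (i) for an $m\times n$ Gaussian matrix with $k\ll m\ll n$ and $m\gg\log(n/m)$, with high probability every signal on a fixed support that is recovered at $q$ is recovered throughout $[\eps,q-\eps]$, and (ii) the sharp number of measurements for a signal $x$ is $2K_q(x)\log(n/m)$, where $K_q(x)$ is explicit and strictly increasing in $q$ for every $x\ne0$. In contrast, (iii) as soon as $\delta_{tk}$, $t\ge\frac43$, may exceed the sharp bound $\sqrt{1-1/t}$, the failing exponents can form any finite union of closed intervals near $1$, and success and failure can alternate $2^{\Omega(n)}$ times.
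\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing, which goes back to Donoho \cite{D} and to Cand\`es, Romberg and Tao \cite{CRT}, seeks a sparse vector $x\in\mathbb{R}^n$ from the measurements $\Phi x$, where $\Phi\in\mathbb{R}^{m\times n}$ and $m<n$. The ideal decoder returns the consistent vector $z$ whose number $\|z\|_0$ of nonzero entries is least. It is usually replaced by \emph{$\ell_q$ minimization} with $0<q\le1$:
\begin{equation}\label{lq}
\min\ \|z\|_q^q=\sum_i|z_i|^q,\quad\text{s.t. }\Phi z=\Phi x.
\end{equation}
Most guarantees for (\ref{lq}) use the following notion of Cand\`es and Tao \cite{CT}.

\begin{Definition}
The restricted isometry constant (RIC) $\delta_s$ of $\Phi$ is the maximum of $\big|\|\Phi v\|_2^2-1\big|$ over unit vectors $v$ with $\|v\|_0\le\lceil s\rceil$.
\end{Definition}

Cai and Zhang \cite{CZ} proved that, for $t\ge\frac43$, the condition $\delta_{tk}<\sqrt{1-1/t}$ makes $\ell_1$ minimization recover every $k$-sparse vector, and that the bound is sharp. Zhou, Kong, Luo and Xiu \cite{ZKLX} carried the argument over to $q<1$. Their bounds oscillate with $q$. For instance, they obtain $\delta_{2k}<0.7071$ at $q=\frac12$ and at $q=1$, but only $\delta_{2k}<0.6782$ for the whole interval in between.

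Can recovery itself oscillate in this way? It cannot if all $k$-sparse signals must be recovered, since Gribonval and Nielsen \cite{GN} showed that this property passes from $q$ to every $p<q$. The sharp bound on $\delta_{2k}$ for each $q$ is also known by now \cite{DG,ZL}. We therefore ask the question for a single signal.

\begin{Definition}
The recovery set $Q(\Phi,x)$ consists of those $q\in(0,1]$ for which $x$ is the unique solution of $(\ref{lq})$.
\end{Definition}

The closest earlier work is that of Wang, Xu and Tang \cite{WXT}. They gave an instance with $1\in Q$ and $\frac12\notin Q$. They also showed that, for Gaussian matrices with $m/n\to1$, all vectors with a given support and sign pattern are recovered up to $k/n=1$ when $q=1$, but only up to $k/n=\frac23$ when $q<1$. In the other direction, Chartrand and Staneva \cite{CS} found a sufficient number of Gaussian measurements that improves as $q$ decreases, and Stojnic \cite{St} bounded the thresholds for proportional $k,m,n$. Zheng et al.\ \cite{ZM} record the superiority of smaller exponents as folklore, note that sufficient conditions cannot establish it, and study the global minimizer by the nonrigorous replica method. To our knowledge, no earlier theorem orders the exponents signal by signal.

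Our contributions are as follows.

(i) For Gaussian matrices in the sparse regime, the folklore is true for every signal on a fixed support. Up to arbitrarily small margins, $Q(\Phi,x)$ is an interval starting at $0$.

(ii) This follows from a sharp threshold for each signal, together with an inequality showing that the threshold strictly increases with $q$, whatever the magnitudes of the entries.

(iii) No bound on $\delta_{tk}$ above that of \cite{CZ} gives such an ordering. We find all possible recovery sets near $q=1$, and show that they can have exponentially many components.

Section II states the key lemmas. Sections III and IV contain the results on Gaussian matrices and on $\delta_{tk}$. Section V concludes, and all proofs are collected in Section VI.

\section{Key Lemmas}

For $q\in(0,1]$, with the convention $0^0=1$, put
\begin{align}
\gamma_q&:=\frac{2(1-q)}{2-q},\qquad M_q:=\frac{2(1-q)^{\gamma_q}}{(2-q)^2},\nonumber\\
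c_q&:=\frac q2\max_{0\le\gamma\le2}\gamma^{1-q}(2-\gamma)=\frac{q}{2-q}\,\gamma_q^{1-q}.\label{cq}
\end{align}
The maximum is attained at $\gamma_q$, and $q/2\le c_q\le1$. For $x\ne0$ define
\begin{equation}\label{K}
K_q(x):=\left(c_q\sup_{h\ne0}\frac{\|x\|_q^q-\|x-h\|_q^q}{\|h\|_2^q}\right)^{\frac2{2-q}}.
\end{equation}
The supremum is unchanged if $h$ is restricted to the support of $x$. Subadditivity and H\"older's inequality give $K_q(x)\le c_q^{2/(2-q)}\|x\|_0$. Equality holds when $x$ is \emph{flat}, meaning that its nonzero entries have equal magnitude. Also $K_1(x)=\|x\|_0$ for every $x$.

The first lemma is the central inequality of the paper.

\begin{Lemma}\label{compare}
For $0<p<q\le1$ and every $x\ne0$,
\begin{equation}\label{main}
K_p(x)\le\frac{M_p}{M_q}K_q(x).
\end{equation}
Moreover, $M_q$ is continuous and strictly increasing, with $M_{0^+}=\frac12$ and $M_1=2$.
\end{Lemma}

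\begin{Remark}\label{geo}
Let $0<p<q<1$ and $x_j=e^{-j/N}$ for $1\le j\le N^2$. Then
$$\lim_{N\to\infty}\frac{K_p(x)}{K_q(x)}\ge(1-O(q))\frac{M_p}{M_q}\quad\text{as }q\to0.$$
Thus $(\ref{main})$ is asymptotically sharp for small exponents, and the ratio can be arbitrarily close to $1$ even when $p\ll q$. For flat signals it is about $p/q$, so the worst-case signals do not reveal how narrowly monotonicity holds.
\end{Remark}

The next lemma bounds the cost of writing a unit vector in terms of nearly orthogonal ones. We write $D(g_0,\dots,g_j)$ for the Gram determinant of $g_0,\dots,g_j$.

\begin{Lemma}\label{path}
Let $\eps,\eta\in(0,\frac14)$. For every sufficiently small $\theta>0$ there is an integer $J$ with the following property. Let $g_0,\dots,g_N$, $N>J$, be unit vectors such that
\begin{equation}\label{det}
D(g_0,\dots,g_j)\ge e^{-j\theta^2},\quad 1\le j\le J.
\end{equation}
If $g_0=\sum_{j\ge1}a_jg_j$ with $0\le a_j\le b_j$ and $b_1\ge b_2\ge\cdots$, then
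$$c_q\sum_{j\ge2}b_j^q\ge(1-4\eta)\theta^{q-2}\quad\text{for all }q\in[\eps,1-\eps].$$
\end{Lemma}

Finally, call a feasible point $z$ of (\ref{lq}) \emph{basic} if no other feasible point vanishes wherever $z$ does. The reduction to basic points below is standard; see, e.g., \cite{GJY}.

\begin{Lemma}\label{basic}
Let $x$ be $k$-sparse and basic. Then $q\in Q(\Phi,x)$ if and only if $\|z\|_q>\|x\|_q$ for every basic $z\ne x$. Consequently, $Q(\Phi,x)$ is relatively open in $(0,1]$ and has $O(k2^n)$ components.
\end{Lemma}

For example, let $x\in\mathbb{R}^{64}$ have $15$ entries equal to $1$ and no other nonzero entries. Let $z$ be supported on the other coordinates, with one entry $16$ and $48$ entries $\frac1{16}$, and let $z-x$ span the null space of $\Phi$. At $q=\frac12,\frac34,1$ we have $\|z\|_q^q=16,14,19$. Hence $\ell_{1/2}$ and $\ell_1$ recover $x$, while $\ell_{3/4}$ does not.

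\section{Main Results on Gaussian Matrices}

In this section $\Phi$ has independent $N(0,1/m)$ entries, and $S$ is a deterministic set of $k$ indices. We let $n\to\infty$ with
\begin{equation}\label{regime}
\frac km\to0,\qquad\frac mn\to0,\qquad\kappa:=\frac{m}{2\log(n/m)}\to\infty.
\end{equation}
``With high probability'' means with probability tending to $1$.

\begin{Theorem}\label{mono}
Fix $\eps\in(0,\frac14)$. With high probability, for all $x$ supported in $S$ and all $q\in[2\eps,1]$,
$$q\in Q(\Phi,x)\ \Longrightarrow\ [\eps,q-\eps]\subseteq Q(\Phi,x).$$
\end{Theorem}

Nothing is assumed about the entries of $x$. They may have any dynamic range and may depend on $\Phi$. The theorem combines Lemma \ref{compare} with the following threshold.

\begin{Theorem}\label{thr}
Fix $\eps\in(0,\frac14)$. With high probability, the following hold for all $x\ne0$ supported in $S$.

(a) If $q\in[\eps,1]$ and $K_q(x)\ge(1+\eps)\kappa$, then $q\notin Q(\Phi,x)$.

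(b) If $q\in[\eps,1-\eps]$ and $K_q(x)\le(1-\eps)\kappa$, then $q\in Q(\Phi,x)$.
\end{Theorem}

So recovery of $x$ sets in at $m=2K_q(x)\log(n/m)$. At $q=1$ this expression is the threshold $2\|x\|_0\log(n/m)$ of Donoho and Tanner \cite{DT}. Within the regime (\ref{regime}), lowering the exponent from $q$ to $p$ multiplies the threshold of every signal by at most $M_p/M_q+o(1)$. Table I lists some values.

\begin{table}[h]
\caption{The constants $M_q$, and $K_q(x)/\|x\|_0$ for flat signals.}
\centering
\begin{tabular}{c|ccccc}
$q$&$0^+$&$1/4$&$1/2$&$3/4$&$1$\\\hline
$M_q$&0.500&0.510&0.560&0.735&2\\
$c_q^{2/(2-q)}$&0&0.095&0.176&0.306&1
\end{tabular}
\end{table}

\begin{Remark}
As the results of \cite{WXT} suggest, some restriction like $(\ref{regime})$ is necessary. Fix $p<1$ and let $g$ be standard normal. For small $\tau>0$ we have $\mathbb{E}|1+\tau g|^p<1$, so there is $\rho<1$ with
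$$\rho\,\mathbb{E}|1+\tau g|^p+(1-\rho)\,\mathbb{E}|\tau g|^p<\rho.$$
Let $x$ be the indicator of $\lfloor\rho n\rfloor$ indices and let $m=n-1$. The null space is distributed as the span of a standard Gaussian vector. By the law of large numbers, with high probability $p\notin Q(\Phi,x)$ and $1\in Q(\Phi,x)$.
\end{Remark}

\section{Main Results on $\delta_{tk}$}

Fix $t\ge\frac43$ and put $\delta_*:=\sqrt{1-1/t}$. If $\delta_{tk}<\delta_*$, then $Q(\Phi,x)=(0,1]$ for every $k$-sparse $x$, by \cite{CZ} and \cite{GN}. Immediately above this bound, the exponents near $1$ lose all order.

\begin{Theorem}\label{any}
Let $\delta>\delta_*$. For every sufficiently large $k$ there is $q_0<1$ with the following property. For each finite union $F\subseteq[q_0,1]$ of closed intervals, single points allowed, there are a matrix $\Phi$ with $\delta_{tk}<\delta$ and a $k$-sparse $x$ such that
$$Q(\Phi,x)=(0,1]\setminus F.$$
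\end{Theorem}

For $\delta<1$, Lemma \ref{basic} shows that no other set of failures within $[q_0,1]$ is possible. The exponential bound in that lemma is also of the right order.

\begin{Theorem}\label{exp}
Let $\delta>\delta_*$. There are constants $k$ and $C_0$, depending only on $t$ and $\delta$, such that for every integer $d\ge1$ some matrix $\Phi$ with $\delta_{tk}<\delta$ and at most $C_0d$ columns has a $k$-sparse signal whose recovery set has at least $2^d$ components.
\end{Theorem}

In particular, $\delta_{2k}<0.7071$ forces one component, while $\delta_{2k}<0.7072$ allows $2^{\Omega(n)}$ components.

\section{Concluding Remarks}

With Gaussian measurements in the sparse regime, a smaller exponent is better for each individual signal. A bound on $\delta_{tk}$ above the sharp $\ell_1$ bound cannot explain this, because it permits arbitrary oscillation in $q$. Two questions remain. Theorem \ref{mono} fixes the support in advance, and we do not know what happens when the support depends on $\Phi$. Also, the signals in Section IV have a very large dynamic range, and it would be interesting to count the components when this range is bounded.

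\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{compare}}\\
For $u\ge0$ define
$$\psi_q(u):=\max_{0\le z\le u}\{u^q-z^q-(u-z)^2\},$$
and let $P_q(x):=\sup_{\lambda>0}\sum_i\psi_q(\lambda|x_i|)$. Write $G(h)=\|x\|_q^q-\|x-h\|_q^q$. Maximizing coordinatewise gives
$$\sum_i\psi_q(\lambda|x_i|)=\max_h\{\lambda^qG(h)-\lambda^2\|h\|_2^2\}.$$
When $G(h)>0$, the maximum of the last bracket over $\lambda$ is
$$\Big(1-\frac q2\Big)\Big(\frac q2\Big)^{\frac q{2-q}}\Big(\frac{G(h)}{\|h\|_2^q}\Big)^{\frac2{2-q}}.$$
Comparing with (\ref{cq}) and (\ref{K}), we obtain
\begin{equation}\label{KP}
K_q(x)=M_q\,\frac{2q}{2-q}\,P_q(x).
\end{equation}

We now dominate $\psi_p$ by a mixture of dilates of $\psi_q$. The function $f(u)=u^p-u^q$ is nonnegative on $[0,1]$ and decreasing on $[1,\infty)$. Hence $f(u)-f(z)\le f(u)_+$ for $0\le z\le u$, and so
\begin{equation}\label{soft}
\psi_p(u)\le\psi_q(u)+f(u)_+.
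\end{equation}
Let $H(u)=(u^q-u^2)_+$. The choices $z=0$ and $z=u$ show that $H\le\psi_q$. For $u\le1$,
$$\int_1^\infty\frac{H(\lambda u)}{\lambda^{p+1}}d\lambda=\frac{f(u)}{q-p}-\frac{f(u)+H(u)}{2-p}.$$
Solving for $f(u)$ yields
$$f(u)_+=\frac{q-p}{2-q}\Big[H(u)+(2-p)\int_1^\infty\frac{H(\lambda u)}{\lambda^{p+1}}d\lambda\Big].$$
This also holds for $u>1$, where both sides vanish. Inserting it in (\ref{soft}) and using $H\le\psi_q$, we get
$$\psi_p(u)\le\frac{2-p}{2-q}\Big[\psi_q(u)+(q-p)\int_1^\infty\frac{\psi_q(\lambda u)}{\lambda^{p+1}}d\lambda\Big].$$
Apply this to the magnitudes of the entries of any dilate of $x$, and sum. Each sum of values of $\psi_q$ on the right is at most $P_q(x)$, so
$$P_p(x)\le\frac{2-p}{2-q}\cdot\frac qp\,P_q(x).$$
By (\ref{KP}), this is (\ref{main}). Finally,
$$\frac{d}{dq}\log M_q=-\frac{2\log(1-q)}{(2-q)^2}>0$$
on $(0,1)$, and the limits at the endpoints are immediate. \qed

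\vspace{2mm}
\noindent\textbf{Proof of Remark \ref{geo}}\\
Since $u^q-z^q\le u^{q-1}(u-z)$ for $0\le z\le u$, we have
$$H(u)\le\psi_q(u)\le\min\{u^q,u^{2q-2}/4\}.$$
Thus $s\mapsto\psi_q(e^s)$ is continuous with exponentially small tails, and its Riemann sums converge uniformly over shifts of the grid. It follows that $P_q(x)/N\to\int_0^\infty\psi_q(u)\,du/u$, with $\lambda=e^{N/2}$ giving the lower bound. The integral lies between $\frac1q-\frac12$ and $\frac1q+\frac1{8(1-q)}$. By (\ref{KP}), the limit of $K_q(x)/N$ lies between $M_q$ and $(1+O(q))M_q$. Apply this to both exponents. \qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{path}}\\
Put $J_0=1+\lceil1/\eta\rceil$. Let $\theta\in(0,1)$ be so small that
$$e^{-J_0\theta^2}\ge1-\eta,\qquad\eps\eta\,\theta^{-\eps}\ge8,$$
and take $J>J_0$ with $2J^{-\eps}\le\eps\eta\theta^2$. Write $\Sigma=\sum_{j\ge2}b_j^q$. We may assume $c_q\Sigma\le\theta^{q-2}$, so that $\Sigma\le2/(\eps\theta^2)$.

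Let $r_j=g_0-\sum_{i=1}^ja_ig_i$ and $R_j=\|r_j\|_2$. For $j\le J$ we have $R_j>0$ by (\ref{det}). Put $\theta_j=|\langle g_j,r_{j-1}\rangle|/R_{j-1}$. Then
\begin{equation}\label{step0}
R_j^2\ge R_{j-1}^2-2a_j\theta_jR_{j-1}+a_j^2\ge(1-\theta_j^2)R_{j-1}^2.
\end{equation}
The squared distance from $g_j$ to the span of its predecessors is at most $1-\theta_j^2$. So (\ref{det}) gives $\prod_{i\le j}(1-\theta_i^2)\ge e^{-j\theta^2}$, and therefore
\begin{equation}\label{prefix}
\sum_{i\le j}\theta_i^2\le j\theta^2\quad(j\le J),\qquad R_{J_0}^q\ge1-\eta.
\end{equation}

We claim that, for $j\le J$,
\begin{equation}\label{step}
R_{j-1}^q-R_j^q\le(1+\eta)c_q\theta^{2-q}a_j^q\Big[\frac q2+\Big(1-\frac q2\Big)\frac{\theta_j^2}{\theta^2}\Big].
\end{equation}
If $\theta_j^2>\eta/2$, the right side is at least $\frac18\eps\eta\theta^{-\eps}a_j^q\ge a_j^q$, and the claim follows from $R_{j-1}\le R_j+a_j$.

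Now let $\theta_j^2\le\eta/2$. We may assume $R_j<R_{j-1}$. By (\ref{step0}), $a_j=\gamma\theta_jR_{j-1}$ for some $\gamma\in(0,2)$. Concavity of $y^{q/2}$, together with (\ref{step0}) and (\ref{cq}), gives
\begin{align*}
R_{j-1}^q-R_j^q&\le\tfrac q2R_j^{q-2}(R_{j-1}^2-R_j^2)\\
&\le(1+\eta)\tfrac q2R_{j-1}^q\theta_j^2\gamma(2-\gamma)\\
&\le(1+\eta)c_qa_j^q\theta_j^{2-q}.
\end{align*}
The weighted arithmetic--geometric mean inequality bounds $(\theta_j/\theta)^{2-q}$ by the bracket in (\ref{step}). This proves the claim.

The weights $d_j=b_{\max\{j,J_0\}}^q$ are nonincreasing, so (\ref{prefix}) and summation by parts give $\sum_{j\le J}d_j\theta_j^2\le\theta^2\sum_{j\le J}d_j$. Also $\sum_{j\le J}d_j\le b_{J_0}^q+\Sigma\le(1+\eta)\Sigma$. Summing (\ref{step}) over $J_0<j\le J$, we obtain
$$R_{J_0}^q-R_J^q\le(1+\eta)^2c_q\theta^{2-q}\Sigma.$$
Finally, $R_J\le\sum_{j>J}b_j\le b_{J+1}^{1-q}\Sigma$ and $b_{J+1}^q\le\Sigma/J$. Hence $R_J^q\le J^{q-1}\Sigma\le\eta$, and
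$$c_q\theta^{2-q}\Sigma\ge\frac{1-2\eta}{(1+\eta)^2}\ge1-4\eta,$$
as required. \qed

\vspace{2mm}
We will use the rule of signs for exponential sums \cite[Part V]{PS}. If $0<\beta_1<\dots<\beta_r$ and all $\alpha_i\ne0$, then the number of real zeros of $q\mapsto\sum\alpha_i\beta_i^q$, counted with multiplicity, is at most the number of sign changes in $\alpha_1,\dots,\alpha_r$.

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{basic}}\\
Necessity is clear. For sufficiency, intersect the feasible set with a closed orthant containing a given feasible $z\ne x$. The vertices of this polyhedron are basic. So $z=\sum\lambda_iv_i+e$, where the sum is a convex combination of basic points with positive weights, and $e$ lies in the orthant. Monotonicity and concavity on the orthant give
$$\|z\|_q^q\ge\sum\lambda_i\|v_i\|_q^q\ge\|x\|_q^q.$$
The first inequality is strict if $e\ne0$, and the second is strict if some $v_i\ne x$. This proves the equivalence.

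There are at most $2^n$ basic points $z$. For each, $\|z\|_q^q-\|x\|_q^q$ is an exponential sum with at most $k$ negative coefficients. It therefore vanishes identically or has at most $2k$ zeros, which gives the last assertion. \qed

\vspace{2mm}
Two standard facts are needed next; see \cite[Theorem 9.26 and Appendix C]{FR}. For $s\le m$, the singular values of an $m\times s$ matrix with independent $N(0,1/m)$ entries lie within $\sqrt{s/m}+u$ of $1$, except with probability at most $2e^{-mu^2/2}$. For $\xi<1$, the unit sphere of $\mathbb{R}^s$ has a $\xi$-net of size at most $(3/\xi)^s$.

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thr}}\\
Let $V_q(r)$ be the minimum of $\|w\|_q^q$ over all $w$ supported outside $S$ with $\Phi w=r$. Every feasible point has the form $x-h+w$, with $h$ supported in $S$, $w$ supported outside $S$, and $\Phi w=\Phi h$. Hence $q\in Q(\Phi,x)$ exactly when
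$$\|x\|_q^q-\|x-h\|_q^q<V_q(\Phi h)$$
for all $h\ne0$ supported in $S$. We show that, with high probability, all such $h$ satisfy
\begin{align}
c_qV_q(\Phi h)&\le(1+\tfrac\eps3)\kappa^{1-\frac q2}\|h\|_2^q,&&q\in[\eps,1],\label{up}\\
c_qV_q(\Phi h)&\ge(1-\tfrac\eps3)\kappa^{1-\frac q2}\|h\|_2^q,&&q\in[\eps,1-\eps].\label{low}
\end{align}
The theorem then follows from (\ref{K}), since $\sqrt{1+\eps}>1+\frac\eps3$ and $\sqrt{1-\eps}<1-\frac\eps3$. Below, $\eta<\frac14$ is a small constant depending on $\eps$, with $1/\eta$ an integer.

\emph{Upper bound.} Up to the value of the constant, (\ref{up}) is the quotient property of Saab and Y\i lmaz \cite{SY}. We obtain the sharp constant from a damped form of matching pursuit \cite{MZ}.

Reserve $4m$ columns outside $S$. With high probability they form a matrix whose $m$ singular values are at least $\frac12$. Any $r\in\mathbb{R}^m$ is then a combination of them with coefficient vector $v$ satisfying $\|v\|_2\le2\|r\|_2$, and so
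\begin{equation}\label{reserve}
\|v\|_q^q\le4m^{1-q/2}\|r\|_2^q.
\end{equation}

Put $\vartheta=\sqrt{(1-\eta)/\kappa}$. Fix $\gamma\in\{\eta,2\eta,\dots,1\}$ and a unit vector as the initial residual $r$. Inspect the other columns $\phi$ outside $S$ one at a time. Accept $\phi$ if
$$\langle\phi,r\rangle\ge\vartheta\|r\|_2\quad\text{and}\quad\|\phi\|_2^2\le1+\eta,$$
and in that case replace $r$ by $r-\gamma\vartheta\|r\|_2\phi$. The residual stays nonzero for large $n$. Each acceptance multiplies $\|r\|_2^2$ by at most $1-\sigma\vartheta^2$, where
$$\sigma=(1-\eta)\gamma(2-\gamma)\ge\eta/2.$$

By rotation invariance, the acceptances are independent with a common probability. For large $n$ and standard normal $g$, this probability is at least
$$\mathbb{P}(0\le g-\vartheta\sqrt m\le1)\,\mathbb{P}\big(\chi^2_{m-1}\le(1+\tfrac\eta2)m\big),$$
which equals $(m/n)^{1-\eta+o(1)}$. The expected number of acceptances thus exceeds $m(n/m)^{\eta/2}$. By Chernoff's bound there are at least $m$ of them, except with probability at most $\exp(-\frac m8(n/m)^{\eta/2})$. A union bound makes this hold with high probability for all $\gamma$ in the grid and all starting points in an $(m/n)$-net of the sphere, of size at most $(3n/m)^m$.

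Stop after $m$ acceptances. The $q$th powers of the coefficients used sum to at most
$$\frac{(\gamma\vartheta)^q}{1-(1-\sigma\vartheta^2)^{q/2}}\le\frac{2\vartheta^{q-2}}{(1-\eta)q\gamma^{1-q}(2-\gamma)}.$$
Given $q$, choose $\gamma$ in the grid with $\gamma_q\le\gamma\le\gamma_q+\eta$. The last expression is then at most $(1-\eta)^{-3}\kappa^{1-q/2}/c_q$.

For an arbitrary unit vector, start from the nearest net point. The net error and the final residual have total norm at most $2(m/n)^{\eta/4}$. Since $m=2\kappa\log(n/m)$, (\ref{reserve}) removes them at cost $o(\kappa^{1-q/2})$, uniformly in $q\ge\eps$. Also $\|\Phi h\|_2=(1+o(1))\|h\|_2$ uniformly for $h$ supported in $S$, with high probability, because $k=o(m)$. This gives (\ref{up}) for small $\eta$.

\emph{Lower bound.} Take constants $\theta\le\eta/2$ and $J$ from Lemma \ref{path}, and put $s=\lfloor(1-\eta)\theta^2\kappa\rfloor$. By (\ref{regime}), $s\to\infty$, $s=o(m)$, and
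\begin{equation}\label{count}
\log\binom ns\le s\log\frac{en}s=(1-\eta+o(1))\frac{\theta^2m}2.
\end{equation}
Apply the singular value bound with $u=\theta$. With high probability, all vectors $v$ that are $s$-sparse or supported in $S$ satisfy
\begin{equation}\label{norms}
(1-\eta)\|v\|_2\le\|\Phi v\|_2\le(1+\eta)\|v\|_2.
\end{equation}

Let $1\le j\le J$. Consider unit vectors $u_0,\dots,u_j$, where $u_0$ is supported in $S$ and the others are supported in disjoint $s$-subsets of its complement. Put $g_i=\Phi u_i/\|\Phi u_i\|_2$. We claim that, with high probability, (\ref{det}) holds for all such choices.

For a fixed choice, the $g_i$ are independent and uniform on the sphere. So $D=D(g_0,\dots,g_j)$ is a product of independent $\mathrm{Beta}(\frac{m-i}2,\frac i2)$ variables, $1\le i\le j$. With $\nu=(m-J-1)/2$,
$$\mathbb{E}D^{-\nu}=\prod_{i=1}^j\frac{\mathrm{B}(\frac{J+1-i}2,\frac i2)}{\mathrm{B}(\frac{m-i}2,\frac i2)}=m^{O(1)}.$$
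Markov's inequality gives
$$\mathbb{P}\big(D\le e^{-(1-\eta/2)j\theta^2}\big)\le e^{-(1-\eta/2-o(1))j\theta^2m/2}.$$
By (\ref{count}), this survives a union bound over the supports. It also survives one over $\xi$-nets for the $u_i$, for any constant $\xi$, since these contribute a factor $(3/\xi)^{k+Js}=e^{o(m)}$. Under (\ref{norms}), moving $u_i$ by at most $\xi$ within its sphere moves $g_i$ by at most $4\xi$. As $D$ is a fixed polynomial in the inner products, a small enough $\xi=\xi(\eta,\theta,J)$ proves the claim.

Now let $\Phi w=\Phi h$ as above, scaled so that $\|\Phi h\|_2=1$. Split the complement of $S$ into blocks $T_1,T_2,\dots$ of size $s$ (the last may be shorter), in decreasing order of $|w_i|$. Let $u_0$ be the direction of $h$ and $u_j$ the direction of $w_{T_j}$. If $w_{T_j}=0$, use any unit vector on $T_j$. Lemma \ref{path} applies with
$$a_j=\|\Phi w_{T_j}\|_2,\qquad b_j=(1+\eta)\|w_{T_j}\|_2.$$
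The ordering gives $\|w_{T_j}\|_2^q\le s^{q/2-1}\|w_{T_{j-1}}\|_q^q$ for $j\ge2$. Therefore
$$c_q\|w\|_q^q\ge\frac{1-4\eta}{1+\eta}\Big(\frac s{\theta^2}\Big)^{1-q/2}.$$
Since $s/\theta^2=(1-\eta-o(1))\kappa$ and $\|h\|_2\le1/(1-\eta)$, we get (\ref{low}) for small $\eta$. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{mono}}\\
The case $x=0$ is trivial. By Lemma \ref{compare} and compactness, there is $\rho<1$ with $M_p/M_q\le\rho$ whenever $\eps\le p\le q-\eps$ and $q\le1$. Choose $0<\eps'\le\eps$ with $\rho(1+\eps')\le1-\eps'$, and apply Theorem \ref{thr} with $\eps'$. If $q\in Q(\Phi,x)$, part (a) gives $K_q(x)<(1+\eps')\kappa$. Then (\ref{main}) gives $K_p(x)<(1-\eps')\kappa$, and part (b) gives $p\in Q(\Phi,x)$. \qed

\vspace{2mm}
The last two theorems share one construction. It perturbs the projection matrices of Davies and Gribonval \cite{DG}. As in the example of \cite{WXT}, it exploits the fact that increasing a large entry is cheap for $q<1$ but not for $q=1$.

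We may assume $\delta<1$. Put $\lambda=t-1+\sqrt{t(t-1)}\ge1$, and for large $k$ set
\begin{gather*}
k_1=k-3,\quad L=\lceil\lambda k\rceil,\quad R=k^3,\\
\omega=k^{3/4},\quad\beta=(k_1-\omega)/L\in(0,1).
\end{gather*}
Divide the coordinates into groups $A,B,C,T_1,\dots,T_N$ of sizes $k_1,3,L,R,\dots,R$. Let $U$ be a $3\times N$ matrix with $|U_{ij}|\le2/\omega$. For $\tau\in\mathbb{R}$ and $y\in\mathbb{R}^N$, let $h(\tau,y)$ equal $-\tau$ on $A$, $Uy$ on $B$, $\beta\tau$ on $C$, and $y_j/R$ on $T_j$.

\begin{Lemma}\label{embed}
If $k\ge k_0(t,\delta)$, then for all $N$ and $U$, every linear space $W$ of vectors $h(\tau,y)$ is the null space of a matrix with $\delta_{tk}<\delta$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{embed}}\\
Let $s=\lceil tk\rceil$ and let $v$ be an $s$-sparse unit vector. Let $\Pi$ project onto the orthogonal complement of $h(1,0)$ and the indicators of the $T_j$. These vectors have disjoint supports, so
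$$1-\|\Pi v\|_2^2\le\max\Big\{\frac{k_1+(s-k_1)\beta^2}{k_1+L\beta^2},\frac sR\Big\}.$$
As $k\to\infty$, the right side tends to
$$\frac{\lambda^2+t-1}{\lambda^2+\lambda}=1-\frac{1-\delta_*}{1+\delta_*}.$$
Define a linear map $E$ by letting $Ev$ equal $U(\sum_{i\in T_j}v_i)_{j\le N}$ on $B$ and zero elsewhere. Then $\|Ev\|_2\le2\sqrt{3s}/\omega\to0$, and $\Pi-E$ annihilates every $h(\tau,y)$. With $\Pi'$ the orthogonal projection onto $W^\perp$, the matrix
$$\Phi=\sqrt{1+\delta_*}\begin{pmatrix}\Pi-E\\ k^{-1}\Pi'\end{pmatrix}$$
has null space $W$ and $\delta_s\le\delta_*+o(1)$, uniformly in $N$, $U$ and $W$. Passing to an orthonormal basis of its range leaves $n-\dim W$ rows. \qed

\vspace{2mm}
Fix such a $k$ with $\omega\ge72$. Let $x$ equal $1$ on $A$, $(X_1,X_2,X_3)$ on $B$, and zero elsewhere, where $X_i\ge k^2$. It is $k$-sparse, and it is basic because $\delta_{tk}<1$. The excess $\|x+h(\tau,y)\|_q^q-\|x\|_q^q$ equals
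\begin{align*}
\Delta_q(\tau,y)={}&k_1(|1-\tau|^q-1)+L\beta^q|\tau|^q+R^{1-q}\|y\|_q^q\\
&+\sum_{i=1}^3\big(|X_i+(Uy)_i|^q-X_i^q\big).
\end{align*}
Subadditivity gives
$$\Delta_q(\tau,y)\ge-k+\big(R^{1-q}-3(2/\omega)^q\big)\|y\|_1^q.$$
If $x+h(\tau,y)$ has a zero in $B$, then $\|y\|_1\ge\omega k^2/2\ge36k^2$. The last bound is then at least $k^{3/2}-3-k>0$ for $q\le\frac12$, and at least $2k$ for $q\ge\frac12$. So in Lemma \ref{basic} we need only test basic points with no zero in $B$. Each of these is determined within $W$ by some of the equations
\begin{equation}\label{eqs}
\tau=0,\qquad\tau=1,\qquad y_j=0\quad(1\le j\le N).
\end{equation}

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{any}}\\
Take $X_1=X_2=X_3=X$. For $a\in[0,1]$ and $w>0$ consider
$$f(q)=\big[L\beta^q+R(w/R)^q-k_1\big]+\big[(X+a)^q-X^q\big].$$
For $q\in(0,1]$ the second bracket lies in $[0,1]$. Thus $f(1)=0$ forces $w\in[\omega-1,\omega]$. By continuity there is $q_1\in[\frac12,1)$, independent of $X$, such that for all $u\in[q_1,1]$ and $a\in[0,1]$ the equation $f(u)=0$ has a unique solution $w=w(u,a)\in[\omega/2,2\omega]$. This solution is continuous in $a$.

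For such $w$ and $q\in[q_1,1]$, the derivative of the first bracket lies in $[-D_0,0)$, with $D_0$ independent of $X$. Choose $X\ge k^2$ with $\log X>2eD_0$, and put
$$q_0=\max\{q_1,\,1-1/\log(X+1)\}.$$
For $a=1$ and $q\in[q_0,1]$, the derivative of the second bracket is
$$\int_X^{X+1}z^{q-1}(1+q\log z)\,dz\ge\frac{\log X}{2e}>D_0.$$

Let $[u,v]\subseteq[q_0,1]$ and take $w=w(u,a)$. The mean of $f'$ over $[u,v]$, read as $f'(u)$ if $u=v$, is negative at $a=0$ and positive at $a=1$. Hence for some $a\in(0,1)$ the function $f$ vanishes at $u$ and $v$, doubly if $u=v$. Since $\beta,w/R<1<X<X+a$, its coefficients have two sign changes, so it has no further zeros. It is positive near $\pm\infty$. Therefore $f\le0$ exactly on $[u,v]$.

Do this for each of the $N$ intervals of $F$, obtaining $a_j,w_j,f_j$. Let $U$ have first row $(a_j/w_j)_j$ and zero elsewhere. Let $W$ be spanned by the vectors $h_j=h(1,w_je_j)$, where $e_j$ is the $j$th coordinate vector. Then $\Delta_q(1,w_je_j)=f_j(q)$. On $W$ we have $\tau=\sum_jy_j/w_j$, so the only points determined by equations from (\ref{eqs}) are $0$ and the $h_j$. By Lemmas \ref{basic} and \ref{embed}, $q\in Q(\Phi,x)$ exactly when every $f_j(q)>0$, that is, when $q\notin F$. \qed

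\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{exp}}\\
We use Yarotsky's tent map expansion of a parabola \cite{Y} to describe a polygon with exponentially many vertices by few inequalities, in the spirit of Ben-Tal and Nemirovski \cite{BN}. Let $T(u)=2\min\{u,1-u\}$ and $\varphi_d=\sum_{i=1}^d4^{-i}T^i$ on $[0,1]$, where $T^i$ is the $i$th iterate. Iterating the identity
$$u(1-u)=\tfrac14\big[T(u)+T(u)(1-T(u))\big]$$
shows that $\varphi_d$ is the piecewise linear interpolant of $u(1-u)$ at the points $j2^{-d}$.

Let $\mathcal P$ be the polytope of all $\xi=(\xi_0,\dots,\xi_d)$ with $0\le\xi_i\le T(\xi_{i-1})$ for $1\le i\le d$. For given $\xi_0\in[0,1]$, the maximum of $\sum_{i\ge1}4^{-i}\xi_i$ on $\mathcal P$ is $\varphi_d(\xi_0)$. This follows by induction on $d$, because $\varphi_{d-1}$ is $1$-Lipschitz and so $u+\varphi_{d-1}(u)$ is nondecreasing. Define
$$\Lambda_\zeta(\xi)=\zeta^2-2\zeta\xi_0+\xi_0-\sum_{i=1}^d4^{-i}\xi_i-\frac{4^{-d}}8.$$
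Then
$$\min_{\mathcal P}\Lambda_\zeta=\min_{0\le j\le2^d}(\zeta-j2^{-d})^2-\frac{4^{-d}}8.$$
At $\zeta_l=l2^{-d-1}$, $1\le l\le2^{d+1}$, this minimum is positive for odd $l$ and negative for even $l$.

Take $N=3d$, and for $\xi\in\mathbb{R}^{d+1}$ put
$$y(\xi)=\frac\omega{2d}\big(2\xi_i,\ 2\xi_{i-1}-\xi_i,\ 2-2\xi_{i-1}-\xi_i\big)_{i=1}^d.$$
This affine map is injective, its coordinates sum to $\omega$, and $y(\xi)\ge0$ exactly when $\xi\in\mathcal P$. Hence every affine function of $\xi$ is a linear function of $y(\xi)$. So there is a matrix $U_0$ with
$$\sum_{i=1}^3(U_0y(\xi))_i\,\zeta^i=\zeta\Lambda_\zeta(\xi)\quad\text{for all }\xi,\zeta.$$
Let $U=\mu U_0$ with $\mu>0$ small, and let $W$ be the span of all $h(1,y(\xi))$. On $W$ we have $\sum_jy_j=\omega\tau$.

Take $X_i=X^i$ and $q_l=1+\log\zeta_l/\log X$, so that $X_i^{q_l-1}=\zeta_l^i$. For fixed $(\tau,y)$, as $X\to\infty$,
\begin{equation}\label{limit}
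\Delta_{q_l}(\tau,y)\to\Delta_*(\tau,y)+\mu\sum_{i=1}^3(U_0y)_i\zeta_l^i,
\end{equation}
where
$$\Delta_*(\tau,y)=k_1(|1-\tau|-1)+L\beta|\tau|+\|y\|_1.$$
Since $L\beta+\omega=k_1$, we have $\Delta_*\ge0$ on $W$. Apart from the origin, equality holds exactly at the points $\tau(1,y(\xi))$ with $0<\tau\le1$ and $\xi\in\mathcal P$. There the limit in (\ref{limit}) is $\tau\mu\zeta_l\Lambda_{\zeta_l}(\xi)$.

The nonzero pairs $(\tau,y)$ determined by equations from (\ref{eqs}) form a finite set $\mathcal V$ that depends on neither $\mu$ nor $X$. Fix $\mu$ so small that $|U_{ij}|\le2/\omega$, and that $\mu\|U_0y\|_1<\Delta_*(\tau,y)$ at each point of $\mathcal V$ where $\Delta_*>0$. For odd $l$, the limit in (\ref{limit}) is then positive on all of $\mathcal V$. For even $l$, it is negative at $(1,y(\xi))$ for some $\xi\in\mathcal P$.

Thus, for large $X$, the increasing exponents $q_1,\dots,q_{2^{d+1}}$ lie alternately inside and outside $Q(\Phi,x)$. This set has at least $2^d$ components, and $n=k+L+3dR\le(k+L+3R)d$. \qed

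\end{document}
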